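# Reaching Every Local Minimum with the Second-order Continuous Newton Method: a Sharp Criterion for Perturbed Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi:\mathbb R^n\to\mathbb R$ be a Morse function which coincides outside a compact set with a positive definite quadratic form $\frac12\langle Ax,x\rangle$. We ask which local minima of $\Phi$ the system $\ddot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ can reach when only the initial velocity may be chosen. Suppose that the eigenvalues $\lambda_j$ of $A$ are less than $4$ and that the numbers $\sqrt{\lambda_j(4-\lambda_j)}$ are rationally independent. Then every local minimum is reached from every starting point by a single trajectory. The condition is sharp for $n\ge2$: whenever it fails, there is such a function whose global minimum cannot be reached from any other local minimum, even by a chain of trajectories. The positive result extends to quadratic forms perturbed by periodic functions and by ridge functions with bounded first and second derivatives, for almost every mass matrix $M>A/4$ placed in front of $\ddot x$. It also has a counterpart for the heavy ball with friction.

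**Keywords:** dissipative dynamical system, global optimization, exploration of local minima, Hessian-driven damping, Newton method, non-resonance.

**AMS classification:** 34D05, 37N40, 49M15, 90C26.

## 1 Introduction

A descent method applied to a non-convex function $\Phi$ ends at a critical point determined by the starting point. A method of second order in time has one more datum, the initial velocity, and one may try to use it to visit the other local minima. Attouch-Goudou-Redont [2] developed this idea for the heavy ball with friction:

$$\ddot x(t)+\alpha\dot x(t)+\nabla\Phi(x(t))=0,\qquad \alpha>0. \tag{1}$$

Attouch-Redont [3] then replaced the friction coefficient by the Hessian, and obtained the second-order continuous Newton method:

$$\ddot x(t)+\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0. \tag{2}$$

Their stated aim was to travel between critical points along suitably chosen trajectories, as ascent-descent methods do (Jongen-Ruiz Jhones [10]). Both equations belong to the family studied by Alvarez-Attouch-Bolte-Redont [1]:

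$$\ddot x(t)+\alpha\dot x(t)+\beta\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0,\qquad \alpha,\beta\ge0,\quad \alpha+\beta>0. \tag{3}$$

Much is now known about the convergence of each trajectory. For a coercive Morse function and $\alpha>0$, almost every trajectory tends to *some* local minimum: see Goudou-Munier [8], Castera [5], Maulen-Soto, Fadili and Ochs [12]. These results do not say *which* minima are accessible from a given point. Inertia is widely used to leave a well, for instance by Griewank [9], Snyman-Fatti [13], Goedecker [7] and Bhattacharjee-Petersen [4]. Yet we know of no earlier criterion, in dimension greater than one, ensuring that all the minima are accessible to (1) or (2) with a given damping.

A count of dimensions shows the difficulty. The trajectories issued from a point $x_0$ sweep a set of dimension $n+1$ in a phase space of dimension $2n$. To be captured by a shallow well, a trajectory must arrive at the right place with almost the right velocity, which amounts to $2n$ conditions.

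We show that this thin set can nevertheless be dense. Let $\Phi$ be a Morse function equal to $\frac12\langle Ax,x\rangle$ outside a compact set, with $A$ positive definite. If the linear system at infinity oscillates with rationally independent frequencies, then every local minimum is the limit of a trajectory of (3) issued from $x_0$, whatever $x_0$ may be (theorem 3.1). Nothing is assumed about the number, depth or position of the wells. Under a generic condition on the eigenvectors of $A$, the theorem also covers periodic and ridge perturbations, which do not vanish at infinity.

For equation (2) and $n\ge2$, the condition on the frequencies is necessary as well. Without it, even the global minimum can be hidden from all the other local minima (theorem 3.2). On the other hand, the condition can be met without changing $\Phi$. The term $\ddot x$ in (2) is a regularization of Newton's flow, so it may be given a mass, as in Castera-Attouch-Fadili-Ochs [6]. Almost every mass matrix $M>A/4$ is suitable (corollary 3.1).

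## 2 Global Existence

Let $A$ be a symmetric positive definite matrix, with eigenvalues $\lambda_1,\dots,\lambda_n$ repeated according to multiplicity, and set $Q(x)=\frac12\langle Ax,x\rangle$. Let $\mathcal D$ be a countable, possibly empty, set of non-zero vectors. We call a function *elementary* if it has the form

$$\Psi_0(x)+\sum_{k=1}^m\psi_k(\langle a_k,x\rangle),\qquad a_k\in\mathcal D,$$

where $\Psi_0$ and the $\psi_k$ are of class $\mathcal C^2$, $\nabla^2\Psi_0$ tends to $0$ at infinity, and $\psi_k'$, $\psi_k''$ are bounded. The terms of the sum are the *ridge functions*. Our assumptions are:

$$(\mathcal H)\ \begin{cases}\Phi=Q+\Psi \text{ is a Morse function of class } \mathcal C^2 \text{ on } \mathbb R^n\\ \nabla\Psi \text{ is bounded}\\ \nabla^2\Psi \text{ is a uniform limit of Hessians of elementary functions.}\end{cases}$$

The last two conditions hold in the following cases, and for sums of them.

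- $\Psi$ has compact support, with $\mathcal D=\emptyset$. Then $\Phi$ is arbitrary on any prescribed ball.
- $\Psi$ is periodic, with $\mathcal D$ the set of non-zero vectors of the dual lattice (use Fejér means). The test functions of Rastrigin and Griewank have this form.
- $\Psi$ is a sum of ridge functions, as in quadratically regularized regression with a smooth robust loss.

By Sard's theorem, the Morse property holds after adding almost any linear form.

As in [1], set $v=\dot x+\beta\nabla\Phi(x)$. Equation (3) becomes

$$\dot x=v-\beta\nabla\Phi(x),\qquad \dot v=-\alpha v-(1-\alpha\beta)\nabla\Phi(x). \tag{4}$$

We call $y=(x,v)$ the *state* and $x$ its *position*. System (4) has the form $\dot y=Ly+P\nabla\Psi(x)$, where $L$ is the matrix of (4) for $\Phi=Q$ and $Pg=-(\beta g,(1-\alpha\beta)g)$. The eigenvalues of $L$ are the roots of

$$s^2+(\alpha+\beta\lambda)s+\lambda=0 \tag{5}$$

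for $\lambda=\lambda_1,\dots,\lambda_n$, and have negative real parts. We fix $\sigma>0$ and a Euclidean norm $\|\cdot\|$ on $\mathbb R^{2n}$ such that $\|e^{tL}\|\le e^{-\sigma t}$ for $t\ge0$.

The next statement gathers standard facts. The energy argument is that of [1, 3].

**Theorem 2.1** *Under the assumptions $(\mathcal H)$, the following properties hold.*

(i) *System (4) defines a flow $(S_t)_{t\in\mathbb R}$ of class $\mathcal C^1$, and there is a constant $K$ such that*

$$\|S_ty-e^{tL}y\|\le K\qquad\text{for all } y\in\mathbb R^{2n},\ t\ge0. \tag{6}$$

(ii) *$\Phi$ has finitely many critical points. As $t\to+\infty$, each solution of (4) tends to an equilibrium $(q,0)$ with $q$ critical. If $q$ is a local minimum, this equilibrium is exponentially stable.*

(iii) *For almost every $y$, $\|S_{-t}y\|\to\infty$ as $t\to+\infty$.*

**Proof.** i) The vector field is $\mathcal C^1$ and globally Lipschitz. Variation of constants gives (6) with $K=\sigma^{-1}\sup\|P\nabla\Psi\|$.

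ii) The critical points are isolated and satisfy $|Ax|\le\sup|\nabla\Psi|$, so they are finite in number. The energy $E=\frac12|v|^2+(1+\alpha\beta)\Phi(x)$ satisfies

$$\dot E=-\alpha|\dot x|^2-\beta|\nabla\Phi(x)|^2 .$$

Consider a bounded half-trajectory, forward or backward. Its limit set is compact, connected and invariant, and $E$ is constant on it. If $\alpha>0$, then $\dot x=0$ on this set. If $\alpha=0$, then $\nabla\Phi(x)=0$ on it, hence $\dot v=0$ and $\dot x=v$, and boundedness forces $v=0$. In both cases the limit set consists of equilibria, so it is a single equilibrium. By (6), this applies to every forward half-trajectory.

The eigenvalues of the linearization at $(q,0)$ are the roots of (5), where $\lambda$ now runs over the eigenvalues of $\nabla^2\Phi(q)$. For $\lambda>0$ both roots have negative real parts. For $\lambda<0$ they are real and of opposite signs. So each equilibrium is hyperbolic, and its unstable dimension is the Morse index of $q$.

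iii) The states with a bounded past lie on finitely many unstable manifolds of dimension at most $n$ (see [11]). They form a null set. For any other state we have $\|S_{-s}y\|>K$ for some $s$, and (6) gives $\|S_{-s-t}y\|\ge e^{\sigma t}(\|S_{-s}y\|-K)$. $\triangle$

## 3 Exploration of the Minima

### 3.1 The non-resonant case

Set $\sigma_j=\frac12(\alpha+\beta\lambda_j)$. Our criterion is:

$$(\mathcal N)\ \begin{cases}\sigma_j^2<\lambda_j \text{ for } j=1,\dots,n\\ \text{the numbers } \omega_j=\sqrt{\lambda_j-\sigma_j^2},\ j=1,\dots,n, \text{ are linearly independent over } \mathbb Q.\end{cases}$$

For equation (2) the first line reads $A<4I$, and $\omega_j=\frac12\sqrt{\lambda_j(4-\lambda_j)}$. We also need the following condition, which is void when $\mathcal D=\emptyset$:

$$(\mathcal T)\quad\text{no vector of } \mathcal D \text{ is orthogonal to an eigenvector of } A.$$

Coordinates are taken in an orthonormal basis of eigenvectors of $A$. When the first line of $(\mathcal N)$ holds, the numbers

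$$\zeta_j=v_j-\beta\lambda_jx_j+(\sigma_j+i\omega_j)x_j \tag{7}$$

identify $\mathbb R^{2n}$ with $\mathbb C^n$, and $e^{tL}$ multiplies $\zeta_j$ by $e^{(-\sigma_j+i\omega_j)t}$.

**Theorem 3.1** *Assume $(\mathcal H)$, $(\mathcal N)$ and $(\mathcal T)$, and let $x_0$ be any point of $\mathbb R^n$. The solutions of (3) with $x(0)=x_0$ have the following properties.*

(i) *The pairs $(x(t),\dot x(t))$, for $t\ge0$ and $\dot x(0)\in\mathbb R^n$, are dense in $\mathbb R^{2n}$.*

(ii) *For every local minimum $q$ of $\Phi$, the initial velocities for which $x(t)\to q$ form a non-empty open set.*

(iii) *Let $\xi$ be a standard Gaussian vector, let $\tau$ be independent of $\xi$ and uniform on $[0,T]$, and take*

$$\dot x(0)=(e^{\sigma_1\tau}\xi_1,\dots,e^{\sigma_n\tau}\xi_n). \tag{8}$$

*For every local minimum $q$ there is a number $c_q>0$, independent of $x_0$, such that $\liminf_{T\to\infty}\mathbb P\big(\lim_{t\to\infty}x(t)=q\big)\ge c_q$.*

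By (6), the linear system allows us to aim with an error $K$, which is far too large to hit a well directly. The two lemmas below show that this accuracy suffices, because every basin of attraction contains arbitrarily large balls.

**Lemma 3.1** *Under the assumptions of the theorem, $DS_1(y)\to e^L$ as $\|y\|\to\infty$.*

**Proof.** It is enough to consider sequences such that $R_k=\|y_k\|\to\infty$ and $y_k/R_k\to\bar y$. Let $x_k(t)$ and $\bar x(t)$ be the positions of $S_ty_k$ and $e^{tL}\bar y$. By (6) and (4), $x_k/R_k\to\bar x$ in $\mathcal C^1([0,1])$. The analytic function $\bar x$ is not identically zero, since $\bar y\ne0$. We claim that

$$\int_0^t\nabla^2\Psi(x_k(s))\,ds\to0\quad\text{uniformly for } t\in[0,1]. \tag{9}$$

The integrands are uniformly bounded, so it suffices to prove this for each $t$. By uniform approximation, it suffices to treat each term of an elementary function.

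For the term $\Psi_0$, we have $|x_k(s)|\to\infty$ for all but finitely many $s$, and dominated convergence applies.

For a term $\psi(\langle a,x\rangle)$, set $u_k=\langle a,x_k\rangle$ and $\bar u=\langle a,\bar x\rangle$. The exponents $-\sigma_j\pm i\omega_j$ are distinct and non-zero, and by $(\mathcal T)$ no coordinate of $a$ vanishes. Hence $\bar u$ is not constant, and $\dot{\bar u}$ has finitely many zeros in $[0,1]$. On a compact interval $I$ free of these zeros, $\dot u_k/(R_k\dot{\bar u})\to1$ uniformly, so that

$$\int_I\psi''(u_k)\,ds=\frac1{R_k}\int_I\frac1{\dot{\bar u}}\,\frac{d}{ds}\psi'(u_k)\,ds+o(1).$$

As $\psi'$ is bounded, an integration by parts shows that this tends to $0$. As $\psi''$ is bounded, small neighbourhoods of the zeros contribute arbitrarily little. This proves (9).

The matrix $Y_k(t)=DS_t(y_k)$ solves $\dot Y_k=(L+B_k)Y_k$, where $B_k(t)(x,v)=P\nabla^2\Psi(x_k(t))x$. It is bounded in $\mathcal C^1([0,1])$, and

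$$Y_k(1)-e^L=\int_0^1e^{(1-s)L}B_k(s)Y_k(s)\,ds.$$

By (9), $\int_0^tB_k$ tends uniformly to $0$. One more integration by parts gives $Y_k(1)\to e^L$. $\triangle$

**Lemma 3.2** *Under the same assumptions, let $U\subset\mathbb R^{2n}$ be open and non-empty, and let $R>0$. Then some ball of radius $R$ is mapped into $U$ by some $S_N$, $N\ge0$.*

**Proof.** Fix $\gamma\in\,]e^{-\sigma},1[$. By lemma 3.1, $\|DS_1(y)\|\le\gamma$ for $\|y\|\ge R_0$, say. By theorem 2.1 there is $y\in U$ such that $y_k=S_{-k}y$ tends to infinity. Choose $k_0$ such that $\|y_k\|\ge R_0+R$ for $k\ge k_0$. For such $k$ and for $r\le R$, the map $S_1$ sends $B(y_k,r)$ into $B(y_{k-1},\gamma r)$. Thus

$$S_{N-k_0}B(y_N,R)\subset B(y_{k_0},\gamma^{N-k_0}R).$$

For $N$ large, the last ball lies in the open set $S_{-k_0}U$. $\triangle$

**Proof of theorem 3.1.** Let $U$ be open and non-empty. Apply lemma 3.2 with $R=K+1$, and let $O$ be the open ball with the same centre and radius $1$. By (6), for any state $y_0$ and any $\tau\ge0$,

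$$e^{\tau L}y_0\in O\ \Longrightarrow\ S_{\tau+N}y_0\in U. \tag{10}$$

Take the initial velocity (8), so that $y_0=(x_0,\beta\nabla\Phi(x_0))+(0,\dot x(0))$. In the coordinates (7),

$$e^{\tau L}y_0=(e^{i\omega_1\tau}\xi_1,\dots,e^{i\omega_n\tau}\xi_n)+O(e^{-\sigma\tau}).$$

By the Kronecker-Weyl theorem [11], a linear flow with rationally independent frequencies is equidistributed on the torus. So, as $T\to\infty$, $e^{\tau L}y_0$ converges in law to $(e^{i\theta_j}\xi_j)_j$, where the $\theta_j$ are uniform angles, independent of each other and of $\xi$. This limit law does not depend on $x_0$, and it gives a positive mass $c$ to the open set $O$. By (10), the probability that the trajectory meets $U$ has a lower limit at least $c$.

Since $U$ is arbitrary and $(x,\dot x)\mapsto(x,v)$ is a homeomorphism, we obtain (i). Taking for $U$ the basin of attraction of $(q,0)$, which is open, we obtain (ii) and (iii). $\triangle$

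We now give the Newton system a symmetric positive definite mass matrix:

$$M\ddot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0. \tag{11}$$

**Corollary 3.1** *Assume only $(\mathcal H)$. For almost every symmetric matrix $M>A/4$, every local minimum of $\Phi$ is the limit of a solution of (11) issued from any prescribed point. The exceptional null set depends only on $A$ and $\mathcal D$.*

**Proof.** In the variable $M^{1/2}x$, equation (11) becomes (2), and $(\mathcal H)$ is preserved. The new eigenvalues are those of $C=A^{1/2}M^{-1}A^{1/2}$. Condition $(\mathcal T)$ now says that no vector $A^{-1/2}a$, $a\in\mathcal D$, is orthogonal to an eigenvector of $C$.

The map $M\mapsto C$ is a diffeomorphism from $\{M>A/4\}$ onto $\{0<C<4I\}$. In terms of eigenvalues and eigenvectors, Lebesgue measure on symmetric matrices is equivalent to the product of Lebesgue measure on $\mathbb R^n$ and Haar measure on the orthogonal group. Each of the countably many rational relations between the $\omega_j$, and each of the countably many orthogonality relations, defines a null set. $\triangle$

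When the spectrum of $A$ is simple, a scalar parameter is enough.

**Corollary 3.2** *Assume $(\mathcal H)$ and $(\mathcal T)$, and let the $\lambda_j$ be distinct. Then every local minimum is reached from every point:*

- *by (11) with $M=mI$, for all but countably many $m>\frac14\max_j\lambda_j$;*
- *by the heavy ball (1), for all but countably many $\alpha\in\,]0,2\min_j\sqrt{\lambda_j}[$.*

**Proof.** In the first case $\omega_j=m^{-1}\sqrt{\lambda_j}\sqrt{m-\lambda_j/4}$, and in the second $\omega_j=\sqrt{\lambda_j-\alpha^2/4}$. These analytic functions of the parameter have distinct branch points, so they are linearly independent. Each rational relation therefore holds only at isolated values of the parameter. $\triangle$

**Corollary 3.3** *Assume $(\mathcal H)$, $(\mathcal N)$ and $(\mathcal T)$. Given $x_0$, let $x_{k+1}$ be the limit of the solution of (3) issued from $x_k$ with a random velocity. Suppose that these velocities are independent, with a common law which charges every non-empty open set. Then almost surely $(x_k)$ visits every local minimum. The probability that it has not visited a global minimum after $k$ steps decreases geometrically.*

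**Proof.** There are finitely many possible starting points, namely $x_0$ and the critical points. By theorem 3.1 (ii), each local minimum is reached from each of them with positive probability. $\triangle$

### 3.2 The resonant or overdamped case

In this subsection $\alpha=0$ and $\beta=1$, so that (4) reads

$$\dot x=v-\nabla\Phi(x),\qquad\dot v=-\nabla\Phi(x). \tag{12}$$

**Theorem 3.2** *Let $n\ge2$, and let $A$ be a positive definite matrix which does not satisfy $(\mathcal N)$. There are a Morse function $\Phi$ of class $\mathcal C^\infty$, equal to $Q$ outside a compact set, and an open ball $B$ with the following properties.*

(i) *$B$ contains exactly two critical points: the unique global minimum and a saddle point. There is a local minimum outside $B$.*

(ii) *No solution of (2) issued from a critical point outside $B$ converges to a point of $B$, whatever its initial velocity.*

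We first build a trajectory which comes from infinity and meets no critical point. We then build a deep well which captures only very slow trajectories. Finally we join the two, so that every trajectory captured by the well has followed the first one.

**Lemma 3.3** *Under the assumptions of the theorem, there are a smooth function $\Phi_0$, equal to $Q$ outside a compact set, a time $T>0$, and a solution $(X,v)$ of (12) for $\Phi_0$ on $]-\infty,T]$, with $v(T)=0$, such that:*

(i) *$\nabla\Phi_0(X(t))\ne0$ for all $t\le T$;*

(ii) *$c=\Phi_0(X(T))$ is negative, and $\Phi_0(X(t))>c$ for $t<T$;*

(iii) *for $t\le0$ the solution is $e^{tL}y_*$, and the position of $e^{tL}y$ tends to infinity as $t\to-\infty$, uniformly for $y$ near $y_*$.*

**Proof.** *Choice of $y_*$.* Let $x(t)$ be the position of $e^{tL}y$. We first show that $|x(t)|\to\infty$ as $t\to-\infty$, locally uniformly for $y$ in an open set $\mathcal E$ of full measure.

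Suppose that some $\lambda_j\ge4$. Then $x_j(t)$ equals $c_1e^{-\mu_1t}+c_2e^{-\mu_2t}$ with $\mu_1>\mu_2>0$, or else $(c_1t+c_2)e^{-2t}$. Here $c_1$ is a non-zero linear form in $y$, and we take $\mathcal E=\{c_1\ne0\}$.

Otherwise $\sum k_j\omega_j=0$ for some $k\in\mathbb Z^n\setminus\{0\}$. With $\theta_j=\arg\zeta_j$, we have $\omega_jx_j(t)=|\zeta_j|e^{-\sigma_jt}\sin(\theta_j+\omega_jt)$, and

$$\sum_j|k_j|\,|\sin(\theta_j+\omega_jt)|\ \ge\ \Big|\sin\sum_jk_j\theta_j\Big|\qquad\text{for all } t.$$

We take for $\mathcal E$ the set where all the $\zeta_j$ and the right-hand side are non-zero.

A state for which $x(t)=0$ or $x(t)=x(0)$ at some $t<0$ has the form $e^{-tL}(0,w)$ or $(e^{tL}-I)^{-1}(0,w)$. These states form a null set, because $n+1<2n$. We choose $y_*=(x_*,v_*)\in\mathcal E$ outside this set, with $Ax_*$ and $v_*$ linearly independent. For $t\le0$ we set $(X,v)(t)=e^{tL}y_*$.

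Take a linear form $\ell$ such that $\ell(v_*-Ax_*)>0>\ell(v_*)$. The path $X(]-\infty,0])$ comes from infinity and visits $x_*$ only at $t=0$, where $\ell(\dot X)>0$. So there is an open ball $W$ centred at $x_*$ which this path meets only within $\{\ell\le\ell(x_*)\}$.

*Braking.* We continue the curve for $t\ge0$ by $\dot X=v-g$, $\dot v=-g$, with a suitable force $g$. On a short interval $[0,\delta]$ we take

$$g=(1-\chi(t))AX+\chi(t)\big(v+\varepsilon v/|v|\big).$$

Here $0<\varepsilon<|v_*|/4$, and $\chi$ increases smoothly from $0$ near $t=0$ to $1$ near $t=\delta$. For $\delta$ small the state stays close to $y_*$. Then $X\in W$, $|v|>2\varepsilon$, $\ell(v)<0$, $\ell(\dot X)>0$ and $g\ne0$ on $[0,\delta]$.

Let $e=v(\delta)/|v(\delta)|$. Let $u\ge\varepsilon$ be a smooth function, equal to $\varepsilon$ on $[2\varepsilon,\infty[$ and to a large constant $\Lambda$ on $]-\infty,\varepsilon]$. For $t\ge\delta$ we take $v=\nu e$ and $g=(\nu+u(\nu))e$, that is,

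$$\dot X=-u(\nu)e,\qquad\dot\nu=-\nu-u(\nu).$$

The junction is smooth, and $\nu$ reaches $0$ at a finite time $T$. We still have $\ell(\dot X)>0$ and $g\neq0$, up to time $T$ and slightly beyond. Moreover

$$\int_\delta^T|\dot X|\,dt=\int_0^{|v(\delta)|}\frac{u\,d\nu}{u+\nu}\le2\varepsilon+\varepsilon\log\Big(1+\frac{|v(\delta)|}\varepsilon\Big),\qquad\int_\delta^T\langle g,\dot X\rangle\,dt=-\int_0^{|v(\delta)|}u\,d\nu\le-\Lambda\varepsilon. \tag{13}$$

We fix $\delta$ and $\varepsilon$ so small that $X([0,T])\subset W$ for every $\Lambda$.

*The potential.* Set $\hat g=g-AX$, extended by $0$ for $t\le0$. For $x$ near $X([0,T])$, let $t=t(x)$ be the time near $[0,T]$ at which $\ell(X(t))=\ell(x)$. The function

$$x\mapsto\int_0^{t}\langle\hat g,\dot X\rangle\,ds+\langle\hat g(t),x-X(t)\rangle$$

vanishes where $\ell(x)\le\ell(x_*)$, and its gradient at $X(t)$ is $\hat g(t)$. Multiply it by a cut-off function supported in $W$ and equal to $1$ near $X([0,T])$, and add $Q$. The resulting function $\Phi_0$ has gradient $AX(t)$ at $X(t)$ for $t\le0$, and gradient $g(t)$ for $0\le t\le T$. So $(X,v)$ solves (12), and (i) and (iii) hold.

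Finally, $\Phi_0(X(t))$ does not depend on $\Lambda$ for $t\le\delta$, and is bounded below there. It decreases strictly on $[\delta,T]$, by at least $\Lambda\varepsilon$ according to (13). Hence (ii) holds for $\Lambda$ large. $\triangle$

The next well is logarithmic. The proof uses the virial argument of classical scattering theory.

**Lemma 3.4** *Let $d$ be a unit vector, $0<h<1$ and $D>0$. There are $r\in\,]0,h[$, $\kappa_0>0$ and a smooth function $\varphi\le0$, vanishing outside $B_r=B(0,r)$, with $\varphi(0)\le-D$, such that $f(x)=\varphi(x)-\langle d,x\rangle$ has the following properties.*

(i) *$f$ has exactly two critical points, a local minimum and a saddle point, both non-degenerate.*

(ii) *Let $0\le\kappa\le\kappa_0$ and $G=\frac12|p|^2+f(x)$. If a solution of*

$$x'=p+\kappa\nabla f(x),\qquad p'=-\nabla f(x) \tag{14}$$

*starts in $B_r$ with $G<h$, then $G\le2h$ at every later time at which $x\in\overline{B_r}$.*

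**Proof.** i) Let $r=\eta h$, where $\eta\le1/8$ is a small absolute constant to be fixed below. Take $\varphi$ radial, with radial derivative

$$\varphi'(\rho)=\chi(\rho/r)\,\frac{r\rho}{4(\rho^2+a^2)},\qquad 0<a<r/8,$$

where $\chi$ decreases smoothly from $1$ on $[0,\frac12]$ to $0$ on $[1,\infty[$. Then $\varphi(0)\le-D$ for $a$ small, while $0\le\rho\varphi'(\rho)\le r$ for all $a$.

The critical points of $f$ are the points $\rho d$ with $\varphi'(\rho)=1$. This equation has exactly two roots, both simple, namely those of $4\rho^2-r\rho+4a^2$. At these points the Hessian has the eigenvalues $\varphi''(\rho)$ and $\varphi'(\rho)/\rho>0$, whence (i).

ii) *We first show that, for $\kappa=0$, a solution with $G=h$ passes at most twice through $\overline{B_r}$.*

In the region $|x|\le h/4$ we have $|p|^2\ge h$. Let $s$ be the arc length, $\mathbf t=p/|p|$, and $\theta\in[0,\pi]$ the angle between $x$ and $\mathbf t$. The curvature is the normal component of the force divided by $|p|^2$. Therefore, in this region,

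$$\Big|\frac{d\mathbf t}{ds}\Big|\le\frac1h\Big(1+\frac{r\sin\theta}{|x|}\Big),\qquad \frac d{ds}\langle x,\mathbf t\rangle\ge1-\frac{|x|+r}h\ge\frac12. \tag{15}$$

Thus $|x|^2$ is strictly convex there. Each passage through $\overline{B_r}$ has length at most $4r$ and meets the origin at most once. Between two passages, $|x|$ must exceed $h/4$.

Over one passage, set

$$J=\int\Big|\frac{d\mathbf t}{ds}\Big|\,ds,\qquad I=\int\frac{\sin\theta}{|x|}\,ds.$$

Away from the origin, $d\theta/ds\le-\sin\theta/|x|+|d\mathbf t/ds|$ almost everywhere, which gives $I\le2\pi+J$. By (15), $J\le4\eta+\eta I$. Hence $J=O(\eta)$: the direction hardly changes during a passage, however deep the well.

Between two passages the path is a parabola $x_0+tp_0+\frac12t^2d$ with $|p_0|\le2\sqrt h$. Since it reaches $|x|=h/4$, its duration $t$ is at least $\sqrt h/20$. Since it returns, $|tp_0+\frac12t^2d|\le2r$. So the velocities at departure and at arrival are

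$$p_0=\tfrac t2\big(-d+O(\eta)\big),\qquad p_0+td=\tfrac t2\big(d+O(\eta)\big).$$

If there were three passages, the middle one would turn a direction close to $d$ into one close to $-d$. We fix $\eta$ so small that this is impossible.

It follows that each of these solutions ends on a parabola, and so enters the open set

$$Z=\{(x,p):\ \langle d,x\rangle>r,\ \langle d,p\rangle>1\}.$$

*We now take $0\le\kappa\le1$.* Outside $B_r$, system (14) reads $x'=p-\kappa d$, $p'=d$, so $Z$ is positively invariant. Also $G'=\kappa|\nabla f|^2\ge0$.

Suppose that a solution starts in $B_r$ with $G<h$, and lies in $\overline{B_r}$ with $G>2h$ at a time $t_1$. Let $t_0<t_1$ be a time at which $G=h$. At that time it is either in $\overline{B_r}$, or on a parabolic arc which leaves this ball with $|p|\le2$ and returns to it. So its state lies in the compact set $C=\{G=h,\ |x|\le R_1\}$, where $R_1$ is an absolute constant.

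By compactness and continuous dependence, there is a time $T_1$ such that, for all small $\kappa$, every solution starting in $C$ is in $Z$ from time $T_1$ on. Thus $t_1-t_0\le T_1$, and $G(t_1)\le h+\kappa T_1\sup|\nabla f|^2$. This is a contradiction for $\kappa$ small. $\triangle$

**Proof of theorem 3.2.** *Construction.* Let $\Phi_0$, $X$, $T$, $c$ be given by lemma 3.3, and set $b=X(T)$. Choose a unit vector $d$ and a closed ball $V$ centred at $b$ such that, throughout $V$,

$$\langle d,\nabla\Phi_0\rangle>0\quad\text{and}\quad d \text{ is not collinear with } \nabla\Phi_0. \tag{16}$$

Choose $l>0$ such that $o=b-ld$ is interior to $V$. Let $f_0$ be smooth, compactly supported, and equal to $-\langle d,x-o\rangle$ on $V$. Set $D=1+\sup|f_0|$.

We shall take $h$ small, then $r,\varphi,\kappa_0$ as in lemma 3.4, and then $0<\kappa\le\min(\kappa_0,h)$. The constants in the symbols $O(\cdot)$ below do not depend on $h$ or $\kappa$. Let $\Theta$ be a smooth convex function with $\Theta(s)=\max(s,c)$ for $|s-c|\ge\kappa^2$. Define

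$$\Phi(x)=\Theta(\Phi_0(x))+\kappa^2\big(f_0(x)+\varphi(x-o)\big),\qquad B=B(o,r).$$

Call $F=V\cap\{\Phi_0\le c-\kappa^2\}$ the *floor*. For $h$ small it contains $\overline B$ and the point $o+\frac l2d$. On the floor, $\Phi=c+\kappa^2f(\cdot-o)$, so $B$ contains exactly the two critical points of lemma 3.4.

Outside $B$ we have $\Phi\ge c-\kappa^2\sup|f_0|>\Phi(o)$. Hence the local minimum in $B$ is the unique global minimum. Moreover

$$\Phi(o+\tfrac l2d)=c-\kappa^2l/2<c-\kappa^2r=\min_{\partial B}\Phi.$$

So the minimum of $\Phi$ over the complement of $B$ is attained away from $\partial B$, at another local minimum. This gives (i).

*The past of a captured trajectory.* Consider a solution of (12) whose position converges to a point of $B$. Its state is bounded by (6), whose proof does not use the Morse property, and $v\to0$ by the energy argument of theorem 2.1. We follow this solution backwards from a late time. In reversed time, with $w=-v$, the system is

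$$x'=w+\nabla\Phi(x),\qquad w'=-\nabla\Phi(x). \tag{17}$$

a) *On the floor.* With $w=\kappa p$ and the time $\tau=\kappa t$, system (17) is (14), centred at $o$. Since $f\le r<h$ on $B_r$, we may start with $G<h$. By lemma 3.4, as long as the solution has not left the floor, $|p|^2\le6h$ at each exit from $\overline B$. It then follows a parabola on which, for bounded $\tau$ counted from the exit,

$$x=o+\tfrac12\tau^2d+O(\sqrt h),\qquad p=\tau d+O(\sqrt h).$$

By (16), either it returns to $\overline B$ within the floor, or it reaches the level $\Phi_0=c-\kappa^2$ inside $V$, with

$$x=b+O(\sqrt h),\qquad w=\kappa\big(\sqrt{2l}\,d+O(\sqrt h)\big).$$

b) *In the layer $|\Phi_0-c|\le\kappa^2$.* Here, within $V$, we have $\nabla\Phi=\Theta'\nabla\Phi_0-\kappa^2d$, where $\Theta'=\Theta'(\Phi_0(x))\in[0,1]$. As long as $x\in V$ and $w/\kappa$ lies in a fixed small neighbourhood of $\sqrt{2l}\,d$, relations (16) and (17) give

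$$\frac d{dt}\Phi_0(x)\ge c_1(\kappa+\Theta'),\qquad|x'|+|w'|\le c_2(\kappa+\Theta'),$$

with $c_1,c_2>0$ independent of $h$ and $\kappa$. So the total variation of $(x,w)$ in the layer is $O(\kappa^2)$, and both conditions persist. The solution therefore reaches the level $\Phi_0=c+\kappa^2$ in finite time, in a state $(b,0)+O(\sqrt h)$.

c) *Above the layer.* Here $\Phi$ equals $\Phi_1=\Phi_0+\kappa^2f_0$. We claim that there is $\rho>0$ with the following property. If $\kappa\le\rho$, every solution of (17) for $\Phi_1$ which starts within $\rho$ of $(b,0)$ satisfies

$$\Phi_0(x(t))>\Phi_0(x(0))\quad\text{and}\quad|\nabla\Phi_1(x(t))|\ge\rho\qquad\text{for all } t>0. \tag{18}$$

Indeed, let $B_0$ be a closed ball centred at the origin and containing the supports of $\Phi_0-Q$ and $f_0$. By lemma 3.3 (iii), for some $t_1>T$, all states near that of the reference solution $(X,v)$ at time $T-t_1$ have a linear past which stays outside $B_0$.

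On $[0,t_1]$, our solution is uniformly close to the reversed reference solution when $\rho$ is small. On a fixed short initial interval, $\frac d{dt}\Phi_0(x)$ is close to $|\nabla\Phi_0(b)|^2>0$. Together with lemma 3.3 (i) and (ii), this gives (18) up to time $t_1$. After $t_1$ the solution stays outside $B_0$, where $\Phi_1=\Phi_0=Q>0>c$. The claim follows.

By the first inequality in (18), for $h$ small the captured trajectory never returns to the layer, and (18) applies to it.

*Conclusion.* By (16), $\nabla\Phi=\Theta'\nabla\Phi_0-\kappa^2d$ does not vanish on the compact set $V\setminus B$. So a), b) and c) provide $m>0$ such that every trajectory converging to a point of $B$ lies, at all times, in the closed set

$$\Gamma=\overline B\cup\{|\nabla\Phi|\ge m\}.$$

The critical points outside $B$ form a compact set disjoint from $\Gamma$. This proves (ii).

It remains to make $\Phi$ a Morse function. Take a cut-off function $\chi$ equal to $1$ near that compact set, with compact support disjoint from $\Gamma$. Add $\chi(x)\langle z,x\rangle$ to $\Phi$, where $-z$ is a small regular value of $\nabla\Phi$. The new function is Morse and still satisfies (i). It agrees with $\Phi$ near $\Gamma$. By uniqueness of solutions, the trajectories converging to points of $B$ are unchanged, so (ii) still holds. $\triangle$

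Together, the two theorems give an exact criterion.

**Corollary 3.4** *Let $n\ge2$ and let $A$ be positive definite. Let $\mathcal F_A$ be the class of smooth Morse functions equal to $Q$ outside a compact set. The following statements are equivalent.*

(i) *$A<4I$, and the numbers $\sqrt{\lambda_j(4-\lambda_j)}$, $j=1,\dots,n$, are linearly independent over $\mathbb Q$.*

(ii) *For every $\Phi\in\mathcal F_A$, every local minimum is the limit of a solution of (2) issued from any prescribed point.*

(iii) *For every $\Phi\in\mathcal F_A$, one can go from any local minimum to a global minimum by finitely many solutions of (2), each issued from the limit of the preceding one.*

**Proof.** Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, then (iii) fails by theorem 3.2. $\triangle$

## 4 A Few Remarks

**The heavy ball.** The third condition in $(\mathcal H)$ serves to make the flow a contraction far from the origin. The heavy ball contracts volumes at a constant rate, and this allows us to drop that condition. The price is that the suitable mass matrices then depend on $\Psi$ and on the starting point. Consider

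$$M(\ddot x+\alpha\dot x)+\nabla\Phi(x)=0,\qquad\alpha>0. \tag{19}$$

**Theorem 4.1** *Let $\Phi=Q+\Psi$ be of class $\mathcal C^2$, with $\nabla\Psi$ bounded. Let $q$ be a non-degenerate local minimum, and let $x_0\in\mathbb R^n$. Among the symmetric matrices $M$ with $0<M<4A/\alpha^2$, those for which some solution of (19) issued from $x_0$ converges to $q$ form an open dense set.*

*In particular, if $\Phi$ is a Morse function, then for an open dense set of such matrices every local minimum is reached from every critical point.*

**Proof.** The equilibrium $(q,0)$ attracts a neighbourhood $U$ which can be chosen locally independent of $M$. Openness follows by continuous dependence.

To prove density near a given matrix, we may change variables so that this matrix is $I$ and $A$ is diagonal. We let $M=\operatorname{diag}(m_j)$ vary near $I$, and use as parameters the frequencies $\omega_j=\sqrt{\lambda_j/m_j-\alpha^2/4}$. Let $\omega^0$ correspond to $M=I$.

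For the solution with initial state $y=(x(0),\dot x(0))$, set $\zeta_j=\dot x_j+(\frac\alpha2+i\omega_j)x_j$ and $\mu_j=-\frac\alpha2+i\omega_j$. Then $\dot\zeta_j=\mu_j\zeta_j-m_j^{-1}\partial_j\Psi(x)$. Hence, for $t\ge0$,

$$\zeta_j(-t)=e^{-\mu_jt}Z_j+O(1),\qquad Z_j=\zeta_j(0)+\frac1{m_j}\int_0^\infty e^{\mu_js}\,\partial_j\Psi(x(-s))\,ds.$$

The remainder is uniformly bounded, and $Z_j$ is continuous in $(y,\omega)$.

Take $\omega=\omega^0$. The flow at time $-t$ multiplies volumes by $e^{n\alpha t}$, but it sends any bounded part of $\{Z_j=0\}$ into a set of volume $O(e^{(n-1)\alpha t})$. So $\{Z_j=0\}$ is a null set. Fix $y\in U$ at which no $Z_j$ vanishes, and let $\theta_j$ be the argument of $Z_j(y,\omega^0)$.

On any small enough cube centred at $\omega^0$, each $|Z_j|$ is bounded away from $0$ and $|\arg Z_j-\theta_j|\le\pi/4$. For $t$ large, this cube contains a cube of side $\pi/t$ on whose two $j$-th faces $\theta_j-\omega_jt$ equals $\pi/2$ and $-\pi/2$ modulo $2\pi$, for each $j$. Now

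$$\omega_jx_j(-t)=e^{\alpha t/2}|Z_j|\sin(\arg Z_j-\omega_jt)+O(1).$$

So the $j$-th coordinate of $x(-t)-x_0$ has opposite signs on these two faces. By the Poincaré-Miranda theorem, $x(-t)=x_0$ for some $\omega$ in the cube. For this $\omega$, a solution issued from $x_0$ passes through $y\in U$, and converges to $q$.

The last assertion follows by a finite intersection. $\triangle$

We do not know whether the same conclusion holds for the Newton system when $\nabla\Psi$ is merely bounded. In the other direction, we have proved the necessity of $(\mathcal N)$ only for the Newton system.

**Isotropy.** Suppose that $n\ge2$ and that the search is confined to a bounded region by a quadratic term. The most natural choice, a multiple of $|x|^2$, has equal frequencies. Theorem 3.2 applies to it for each value of the coefficient, so it never guarantees that the global minimum is accessible. Almost every anisotropic choice with $A<4I$ does.

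**Saddle points.** By theorem 3.1 (i), trajectories issued from any point pass arbitrarily close to every critical point, with arbitrarily small velocity. We do not claim exact convergence to a prescribed saddle point, whose stable manifold has positive codimension.

**Size of the velocities.** These results concern accessibility, and give no bound on complexity. The velocities (8) grow exponentially with the time needed for the phases $\omega_j\tau$ to come into position, and the constants $c_q$ may be small. However, the law (8) depends only on $A$, $\alpha$, $\beta$ and $T$, so it can be used without knowing where the minima are.
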